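# Information Capacity of the Phase Diagram of a Hopfield Network

Claude

*Autonomous unpublished manuscript*

Abstract—**The state transitions of a Hopfield network of $N$ neurons reveal of the order of $N^3$ bits about its weights. It is shown that the ground states reveal more when the thresholds are free to vary. The phase diagram of a network with real symmetric weights is the collection of its ground-state sets over all thresholds, with no record of the thresholds themselves. The logarithm of the number of phase diagrams is proved to be $\frac12N^3\log(N/e)+O(N^2\log^4N)$. The same estimate is proved for the number of Delaunay tilings of $N$-dimensional lattices, up to change of basis.**

## I. Introduction

THE AMOUNT of information held by a real-valued synapse depends on how the network is observed. Abu-Mostafa and St. Jacques [1] defined the capacity of a memory as the logarithm of the number of its settings that an observer can tell apart. For an observer who watches the state transitions of a Hopfield network [10], they found a capacity of the order $N^3$ bits. Baldi and Vershynin [2] sharpened this to $(1+o(1))N^3$ for directed connections. In both cases a synapse contributes of the order of $N$ bits.

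The authors of [1] ask how capacity depends on the format of storage, and they note that their model is also a spin glass. For a spin glass, a natural observation is which states can coexist at zero temperature under a suitable external field. This is a finite combinatorial object, so their definition applies to it.

In this work, we determine its capacity. Each synapse contributes $\log N!-O(\log^4N)$ bits, and the total exceeds the cubic bound by a factor of the order $\log N$. The bound of [1] is therefore a limit on state transitions that does not extend to ground states. Like [1], we count distinguishable networks, and we make no claim of efficient retrieval. The result also gives the growth rate of the number of types in Voronoi's classification of lattices. We know of no earlier determination of the order of the logarithm of either count.

In Section II, we define the phase diagram. Its capacity is estimated in Section III and compared with that of the state transitions. Section IV treats lattices. The Appendix counts the threshold functions on which the lower bound rests. Throughout, $\log$ is to the base 2 and $\ln$ is the natural logarithm.

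## II. The Phase Diagram

A network of $N$ neurons has a real symmetric zero-diagonal weight matrix $W$ and a threshold vector $t\in\mathbb R^N$. We write states as vectors $x\in\{0,1\}^N$. The $\pm1$ convention differs by a rescaling of $W$ and a change of $t$, which affect none of our counts. When neuron $i$ is updated, it turns on exactly if $\sum_jw_{ij}x_j\ge t_i$. An update never increases the energy

$$E(x)=H_W(x)+t\cdot x,\qquad H_W(x)=-\sum_{i<j}w_{ij}x_ix_j .$$

Let $G(W,t)$ be the set of *ground states*, the states of least energy. We regard $W$ as the memory and $t$ as an external field. The *phase diagram* of $W$ is

$$\mathcal D(W)=\{G(W,t):t\in\mathbb R^N\}.$$

For example, two neurons have three diagrams. If $w_{12}>0$, the states $00$ and $11$ can coexist as ground states, but $01$ and $10$ cannot. If $w_{12}<0$, the reverse holds. If $w_{12}=0$, all four states can coexist.

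There is a geometric description. Let $\varphi_W$ be the largest convex function on $[0,1]^N$ that agrees with $H_W$ at the vertices. The minimizers of $\varphi_W(p)+t\cdot p$ form the convex hull of $G(W,t)$. Hence $\mathcal D(W)$ lists the vertex sets of the cells, of all dimensions, in the subdivision of the cube into the maximal domains on which $\varphi_W$ is affine.

We will need one classical example [13]. Let $V=(v_{jk})$ be a network of $n$ neurons with all weights positive, and let $\pi$ be a permutation of $\{1,\dots,n\}$. The *chain* of $\pi$ consists of the $n+1$ indicator vectors of the sets $\{k:\pi(k)\le m\}$, $0\le m\le n$. With thresholds $t_k=\sum_{j:\pi(j)<\pi(k)}v_{jk}$, the energy is

$$R_\pi(x)=\sum_{j,k:\ \pi(j)<\pi(k)}v_{jk}(1-x_j)x_k. \tag{1}$$

This function is nonnegative and vanishes exactly on the chain. Comparing $\pi$ with the identity, pair by pair, gives

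$$R_\pi(x)-R_{\rm id}(x)=\sum_{j<k,\ \pi(j)>\pi(k)}(x_j-x_k)v_{jk}. \tag{2}$$

The $n!$ chains triangulate the cube, so all positive networks have the same diagram. We shall see that $O(\log n)$ additional neurons suffice to expose their weights.

## III. Information Capacity

Let $C(N)$ be the logarithm of the number of phase diagrams of networks of $N$ neurons.

*Theorem 1:* As $N\to\infty$,

$$C(N)=\binom N2\log N!+O(N^2\log^4N)=\frac{N^3}{2}\log\frac Ne+O(N^2\log^4N).$$

The two expressions agree by Stirling's formula. We begin with the upper bound, which uses the secondary polytope construction of Gelfand, Kapranov, and Zelevinsky [9] (see also [5]).

*Proof of the upper bound:* Put $d=\binom N2$. For a triangulation $T$ of the cube with vertices in $\{0,1\}^N$, let $I_TH_W$ be the function that agrees with $H_W$ at the vertices and is affine on each simplex. Then

$$\int_{[0,1]^N}I_TH_W=-\frac{\langle W,g_T\rangle}{(N+1)!},$$

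where $g_T\in\mathbb R^d$ has the entries

$$(g_T)_{ij}=\sum_{\Delta\in T}N!\operatorname{vol}(\Delta)\sum_{x\text{ a vertex of }\Delta}x_ix_j .$$

These are integers between $0$ and $(N+1)!$. Let $\Gamma$ be the convex hull of all the $g_T$.

By convexity $I_TH_W\ge\varphi_W$. Equality holds for any triangulation refining the subdivision of $W$, and such a triangulation exists. Thus $g_T$ maximizes $\langle W,\cdot\rangle$ on $\Gamma$ if and only if $I_TH_W=\varphi_W$.

Suppose that $W$ and $W'$ are maximized on the same face $F$ of $\Gamma$. For small $\epsilon>0$, so is $W-\epsilon W'$. Take $T$ with $g_T\in F$. Since $I_T$ is linear,

$$\varphi_W=\epsilon\varphi_{W'}+\varphi_{W-\epsilon W'}. \tag{3}$$

Both summands are convex, so $\varphi_{W'}$ is affine on every cell of $W$. By symmetry, $\mathcal D(W)=\mathcal D(W')$.

It remains to count faces. In each nonempty face choose $d+1$ vertices, with repetition, that span it affinely. Their average lies in the relative interior of the face, so their sum identifies the face. The sum is an integer vector with entries between $0$ and $(d+1)(N+1)!$. Therefore

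$$C(N)\le d\log\bigl((d+1)(N+1)!+1\bigr)=d\log N!+O(N^2\log N).\qquad\blacksquare$$

We turn to the lower bound. For large $N$, put

$$\ell=\lceil\log N\rceil,\qquad r=5\ell+4,\qquad n=N-r.$$

We attach $r$ *probe* neurons to a positive network of $n$ neurons, so that each chain tests a linear inequality in the weights. Castillo and Ferroni [6] likewise use logarithmically many extra coordinates, in their case to give a 0/1-polytope one facet for each permutation.

*Lemma 1:* There are distinct integers $\xi_1,\dots,\xi_n$ with $|\xi_j-\xi_k|<2n$, and sets $A_\pi\subset\{0,1\}^N$ indexed by the permutations of $\{1,\dots,n\}$, with the following property. Write

$$S_\pi(V)=\sum_{j<k,\ \pi(j)>\pi(k)}(\xi_j-\xi_k)v_{jk}.$$

For every positive network $V$ of $n$ neurons and every real $\theta$, there is a network $W$ of $N$ neurons such that, for all $\pi$,

$$S_\pi(V)>\theta\ \Rightarrow\ A_\pi\in\mathcal D(W),\qquad S_\pi(V)<\theta\ \Rightarrow\ A_\pi\notin\mathcal D(W).$$

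Both implications hold for all networks sufficiently close to $W$ as well.

*Proof:* We construct in turn the permitted probe states, the patterns they impose on the other neurons, and the network.

*Step 1: Modes.* Place the probes at the vertices of $\ell+1$ pentagons. Pentagon $a$ has a distinguished vertex $\sigma_a$. The pentagons are disjoint, except that $\sigma_{\ell+1}=\sigma_\ell$. Number the sides of pentagon $a$ consecutively, starting and ending at $\sigma_a$, and regard each side as a set of two probes. For $2\le a\le\ell$, enlarge the third side of pentagon $a$ by adding $\sigma_{a-1}$.

Call the resulting $r+1$ sets *modes*, and identify them with their indicator vectors $M_0,\dots,M_r\in\{0,1\}^r$. Let $M_0$ be the first side of the first pentagon, and number its two probes 1 and 2.

Consider a relation $\sum_ic_iM_i=0$. Each undistinguished probe lies in exactly two modes, so the coefficients around pentagon $a$ have the form $\kappa_a,-\kappa_a,\kappa_a,-\kappa_a,\kappa_a$. The equations at the distinguished probes are

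$$2\kappa_a+\kappa_{a+1}=0\quad(a<\ell),\qquad \kappa_\ell+\kappa_{\ell+1}=0.$$

There is thus exactly one relation with $c_0=1$, and we fix it. It has $\kappa_a=(-2)^{a-1}$ for $a\le\ell$. In particular, $M_1,\dots,M_r$ form a basis of $\mathbb R^r$.

Call two probes adjacent if they lie in a common mode. No pair lies in two modes, and the only triangles of this graph are the enlarged sides. So every set of pairwise adjacent probes lies within a mode. For $y\in\{0,1\}^r$, define

$$P(y)=\sum_uy_u-\sum_{i=0}^r\frac{2}{|M_i|-1}\sum_{\{u,u'\}\subset M_i}y_uy_{u'}+3(r+1)\sum_{\{u,u'\}\text{ nonadjacent}}y_uy_{u'} .$$

Each mode subtracts at most 3, so $P(y)>0$ if $y$ contains a nonadjacent pair. If $y$ consists of $m$ elements of $M_i$, then $P(y)=m(|M_i|-m)/(|M_i|-1)$. Hence $P\ge0$, and its zeros are exactly $0,M_0,\dots,M_r$.

*Step 2: Patterns.* Assign a pattern $\eta^i\in\{0,1\}^n$ to each mode. If $M_i$ is the first side of pentagon $a\le\ell$, let $\eta^i_k$ be the coefficient of $2^{a-1}$ in the binary expansion of $k-1$. For every other mode, let $\eta^i=0$. Put

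$$\xi=\sum_ic_i\eta^i.$$

Expansions in base $-2$ are unique, so the $\xi_k$ are distinct. Only $\lceil\log n\rceil$ digits occur, so their differences are less than $2n$ in absolute value.

For each $k$, choose a linear function $h_k$ on $\mathbb R^r$ with

$$h_k(M_i)\le-1\ \text{ if }\eta^i_k=1,\qquad h_k(M_i)\ge1\ \text{ if }\eta^i_k=0.$$

To see that one exists, note that the only constraint on these values is $\sum_ic_ih_k(M_i)=0$. Start with the values $\pm1$. The second and third sides of the first pentagon have pattern $0$ and coefficients $-1$ and $+1$, so raising the value on one of them meets the constraint.

Let $A_\pi$ consist of the states $(x,0)$ with $x$ in the chain of $\pi$, together with $(\eta^i,M_i)$ for $1\le i\le r$. These are $N+1$ affinely independent states. They do not depend on $V$ or $\theta$.

*Step 3: The network.* Put $B=1+\sum_{j<k}v_{jk}$, and consider

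$$E(x,y)=H_V(x)+B\sum_kx_kh_k(y)+\gamma y_1y_2+KP(y)+t\cdot x+s\cdot y,$$

where $\gamma$ and $K$ are to be chosen. The terms of degree two define $W$. As $(t,s)$ varies, we obtain all threshold vectors.

Fix $\pi$. Exactly one $(t,s)$ makes $E$ constant on $A_\pi$, and the constant is $E(0,0)=0$. This choice does not depend on $K$, and it satisfies $H_V(x)+t\cdot x=R_\pi(x)$. We examine $E$ for this choice.

- If $y=0$, then $E\ge0$ by (1), with equality exactly on the chain.
- If $y=M_i$, the unique minimizer is $x=\eta^i$. Indeed, any other $x$ raises the second term by at least $B$, while $0\le R_\pi\le B-1$. For $i\ge1$, the minimum is $0$.
- For all other $y$, we have $E>0$ once $K$ is large enough.

It remains to evaluate $E(\eta^0,M_0)$. The vector $s$ cancels from the sum below because $\sum_ic_iM_i=0$. By (2),

$$E(\eta^0,M_0)=\sum_{i=0}^rc_iE(\eta^i,M_i)=S_\pi(V)+\beta+\gamma,$$

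where

$$\beta=\sum_ic_i\Bigl(R_{\rm id}(\eta^i)+B\sum_k\eta^i_kh_k(M_i)\Bigr)$$

does not depend on $\pi$. Choose $\gamma=-\beta-\theta$, and then choose $K$ large enough for all $\pi$ at once.

If $S_\pi(V)>\theta$, every state outside $A_\pi$ has positive energy, so $A_\pi\in\mathcal D(W)$. If $S_\pi(V)<\theta$, the only thresholds that equalize the energy on $A_\pi$ give another state a lower energy, so $A_\pi\notin\mathcal D(W)$. These inequalities are strict, and the equalizing thresholds depend continuously on the weights. Both conclusions therefore survive a small perturbation. $\blacksquare$

*Proof of the lower bound:* Let $J$ be the network of $n$ neurons with all weights 1. The integers $S_\pi(J)$ take at most $2n^3$ values. So they share one value $S^*$ on a set $\Pi$ of at least $n!/(2n^3)$ permutations.

A *threshold function on $\Pi$* is a function

$$f(\pi)=\operatorname{sgn}\Bigl(z_0+\sum_{j<k,\ \pi(j)>\pi(k)}z_{jk}\Bigr), \tag{4}$$

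where the $z$'s are real and the expression in parentheses is nonzero throughout $\Pi$. Given such a function, set

$$v_{jk}=\alpha+\frac{z_{jk}}{\xi_j-\xi_k},\qquad\theta=\alpha S^*-z_0,$$

with $\alpha$ large enough to make $V$ positive. Then $f(\pi)=\operatorname{sgn}(S_\pi(V)-\theta)$ on $\Pi$. By Lemma 1, there is a network whose diagram contains $A_\pi$, for $\pi\in\Pi$, exactly when $f(\pi)=1$.

Different threshold functions thus give different diagrams. Theorem 3 of the Appendix now yields

$$C(N)\ge\binom n2\log n!-O(n^2\log^4n).$$

Since $n=N-O(\log N)$, replacing $n$ by $N$ changes the main term by $O(N^2\log^2N)$. This completes the proof of Theorem 1. $\blacksquare$

The freedom to vary the thresholds does not by itself account for the extra information.

*Corollary:* There are $2^{\frac12N^3\log N-O(N^3)}$ weight matrices with pairwise different phase diagrams that all have the same set of transition rules, as $t$ ranges over $\mathbb R^N$, and the same pairs of states that can coexist as ground states.

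*Proof:* The set of transition rules is determined by the signs of the forms $\sum_jw_{ij}\delta_j$ with $\delta\in\{-1,0,1\}^N$. There are at most $N3^N$ of them.

Two states $x,x'$ can coexist if and only if

$$H_W(x)+H_W(x')\le H_W(u)+H_W(u')$$

for all states $u,u'$ with $u+u'=x+x'$. The condition is necessary because the thresholds contribute equally to the two pairs. For sufficiency, use large thresholds to freeze the neurons on which $x$ and $x'$ agree. Choose the other thresholds so that the energy on the remaining subcube has no linear term in $\pm1$ variables. Then $E(u)=E(u')$ for every such pair, and the condition says that $x$ and $x'$ are minimizers. This criterion involves at most $8^N$ linear forms in $W$.

In $d=\binom N2$ variables, $M$ linear forms have at most $\sum_{i\le d}2^i\binom Mi\le(2M+1)^d$ sign patterns, zeros included. Here this is $2^{O(N^3)}$. The claim follows from Theorem 1 by the pigeonhole principle. $\blacksquare$

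Theorem 1 also bears on precision. Only $(2M+1)^d$ networks have integer weights bounded by $M$ in absolute value. Hence some diagram has no integer realization with all weights below $N!\,2^{-O(\log^4N)}$ in absolute value. This is roughly the square of the size $N^{N/2+o(N)}$ that suffices for any single threshold neuron [14].

## IV. Integer States and Lattices

Let the states now range over $\mathbb Z^N$, with energy $Q(x)+t\cdot x$ for a positive definite quadratic form $Q$. A ground state is then a lattice point nearest, in the metric $Q$, to a point determined by $t$. The convex hulls of the ground-state sets are the cells of the *Delaunay tiling* of $Q$, which is dual to the tiling by Voronoi cells. Two tilings have the same *type*, or L-type, if an element of $GL_N(\mathbb Z)$ carries one to the other. A type is *primitive* if its cells are simplices.

Voronoi [17] proved that each dimension has finitely many types. In dimensions 1 to 5 there are 1, 2, 5, 52, and 110244 types, of which 1, 1, 1, 3, and 222 are primitive [8], [16]. For Voronoi's other classification, by perfect forms, van Woerden [18] proved an upper bound of $2^{O(N^2\log N)}$. The types turn out to be far more numerous.

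*Theorem 2:* The number of types in dimension $N$ and the number of primitive types both have logarithm

$$\frac{N^3}{2}\log\frac Ne+O(N^2\log^4N).$$

We use two standard facts from Voronoi's theory [16]. Every form sufficiently close to $Q$ has a tiling that refines the tiling of $Q$, and the forms of primitive type are dense. We also use Banaszczyk's theorem [4] that the covering radius of a lattice of rank $m$, multiplied by the length of a shortest nonzero dual vector, is at most $m/2$.

*Proof:* We first prove the upper bound for all types. Call a tiling *short* if any two vertices of a cell differ by at most $N^2$ in every coordinate.

Every type has a short representative, by the following argument of Hunkenschröder, Reuland, and Schymura [11]. Realize the form as a Euclidean lattice $\Lambda$. Take a Korkine–Zolotarev basis $b_1,\dots,b_N$ of the dual lattice. Its Gram–Schmidt coefficients are at most $1/2$ in absolute value, and its $k$th Gram–Schmidt vector $\tilde b_k$ is a shortest nonzero vector in the dual of

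$$\Lambda_k=\Lambda\cap\{b_1,\dots,b_{k-1}\}^\perp.$$

Let $p$ lie in the Voronoi cell of $\Lambda$. Its projection to the span of $\Lambda_k$ lies in the Voronoi cell of $\Lambda_k$. Banaszczyk's theorem gives $|p\cdot\tilde b_k|\le N/2$, and hence $|p\cdot b_k|\le N^2/2$. The difference of two vertices of a Delaunay cell is a difference of two points of the Voronoi cell. So the tiling is short in the basis dual to $b_1,\dots,b_N$.

For a short $\mathbb Z^N$-periodic triangulation $T$ with integer vertices, put

$$g_T=\sum_\Delta N!\operatorname{vol}(\Delta)\sum_{\{u,u'\}\text{ an edge of }\Delta}(u-u')(u-u')^{\mathsf T},$$

where $\Delta$ runs over the $N$-simplices modulo translation. The volumes sum to 1, so $g_T$ is an integer symmetric matrix with entries at most $N^6N!$ in absolute value.

At the point with barycentric coordinates $\lambda_i$ in a simplex with vertices $u_i$, the interpolation error is

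$$I_TQ-Q=\sum_{i<j}\lambda_i\lambda_jQ(u_i-u_j).$$

Each $\lambda_i\lambda_j$ has mean $1/((N+1)(N+2))$ over the simplex. The integral of the error over one period is therefore $\langle Q,g_T\rangle/(N+2)!$, with the trace inner product (compare [7]).

Let $\varphi_Q$ be the largest convex function that agrees with $Q$ on $\mathbb Z^N$. Its maximal affine domains are the full-dimensional Delaunay cells, and $I_TQ\ge\varphi_Q$. If the tiling of $Q$ is short, equality is attained by the triangulation of a nearby primitive form, which is also short. For such $Q$, then, $g_T$ minimizes $\langle Q,\cdot\rangle$ on the convex hull of all the $g_T$ exactly when $I_TQ=\varphi_Q$.

Suppose that $Q$ and $Q'$ have short tilings and are minimized on the same face of this polytope. For small $\epsilon$, the form $Q-\epsilon Q'$ is positive definite, has a short tiling, and is minimized on that face too. As in (3), we get $\varphi_Q=\epsilon\varphi_{Q'}+\varphi_{Q-\epsilon Q'}$, and by symmetry the two tilings coincide. Counting faces as before, now in dimension $D=\binom{N+1}2$, bounds the number of types by

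$$\bigl(2(D+1)N^6N!+1\bigr)^D.$$

The logarithm of this number is $\frac12N^3\log(N/e)+O(N^2\log N)$.

We now prove the lower bound for primitive types. For each threshold function $f$ on $\Pi$, take the network $W$ of Section III and the form

$$Q(x)=\sum_ix_i^2+\epsilon H_W(x).$$

For small $\epsilon>0$, its tiling refines the tiling by unit cubes. Replace $Q$ by a sufficiently close form of primitive type. On $\{0,1\}^N$, the new form is a linear function plus $\epsilon H_{W'}$, with $W'$ close to $W$. Its cells inside $[0,1]^N$ are thus given by $\mathcal D(W')$. By Lemma 1, they determine $f$.

It remains to see how many of these triangulations can have the same type. In each of them, every unit coordinate vector is an edge vector, and every edge vector lies in $\{-1,0,1\}^N$. A matrix carrying one to another therefore has all its entries in $\{-1,0,1\}$. So a type accounts for at most $3^{N^2}$ functions $f$, and this factor is absorbed in the error term. $\blacksquare$

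## V. Conclusion

The definition of information capacity in [1] was applied to the zero-temperature phase diagram of a Hopfield network. The capacity was found to be $\log N!$ bits per synapse, to within $O(\log^4N)$. State transitions and the coexistence of pairs of ground states reveal only $O(N)$ bits per synapse, even when the thresholds vary. The same construction gave the first two terms in the logarithm of the number of Delaunay types of lattices. The true size of the error term, which our upper bounds limit to $O(N^2\log N)$ on one side, remains open.

## Appendix
## Enumeration of Threshold Functions of Permutations

*Theorem 3:* Let $\Pi$ be any set of at least $n!/(2n^3)$ permutations of $\{1,\dots,n\}$. The logarithm of the number of threshold functions (4) on $\Pi$ is at least

$$\binom n2\log n!-O(n^2\log^4n).$$

We follow the plan that Zuev [20] used for Boolean threshold functions and that Baldi and Vershynin [3] used for polynomial ones. It starts from a consequence of Zaslavsky's formula [19], [20]. The hyperplanes orthogonal to a finite set of nonzero vectors cut space into at least as many regions as there are subspaces spanned by subsets of the vectors.

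One must then show that a random subset usually spans few other vectors of the set. For the cube this is due to Odlyzko [15] and to Kahn, Komlós, and Szemerédi [12]. For permutations we need probabilities nearly as small as $1/n!$, and we obtain them from two lemmas.

The *inversion vector* of $\pi$ has one coordinate for each pair $j<k$, equal to 1 if $\pi(j)>\pi(k)$ and to 0 otherwise. Let $X(\pi)$ be this vector with an extra coordinate equal to 1.

*Lemma 2:* The inversion vector of a uniformly random permutation of $b$ elements lies in a given affine subspace of codimension $c$ with probability at most $e^{-c/b}$.

*Proof:* Order the coordinates $(j,k)$ by $k$ and then by $j$. By Gaussian elimination, the subspace is defined by $c$ equations whose last nonzero coefficients are in distinct coordinates. Let $c_k$ of the equations end in a coordinate of the form $(j,k)$.

Reveal the relative order of the elements $1,\dots,k$ for $k=2,\dots,b$ in turn. At step $k$, the new element has $k$ equally likely positions. These give $k$ affinely independent values of the $k-1$ new coordinates. Given the earlier coordinates, the $c_k$ equations confine the new ones to an affine subspace of dimension $k-1-c_k$, which contains at most $k-c_k$ of these values. The probability is therefore at most $\prod_k(1-c_k/k)\le e^{-c/b}$. $\blacksquare$

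Call a nonempty list of vectors *fully dependent* if it satisfies a linear relation in which every coefficient is nonzero.

*Lemma 3:* Let $\Omega$ contain at least a fraction $\rho$ of the permutations of $b$ elements. Let $q\ge2$ be an integer such that

$$q^2\exp\Bigl(-\tfrac1b\bigl(\tbinom b2-q\bigr)\Bigr)\le\rho. \tag{5}$$

For $1\le k\le q$, the vectors $X(\pi)$ of $k$ independent uniform elements of $\Omega$ are fully dependent with probability at most $e/\binom qk$.

*Proof:* Draw $q$ vectors instead of $k$. Let $\nu$ be the number of them that lie in the span of their predecessors. By Lemma 2 and (5), each does so with conditional probability at most $q^{-2}$. Hence

$$\mathbb E\,q^\nu\le(1+1/q)^q\le e.$$

The linear relations among the $q$ vectors form a space of dimension $\nu$, and the fully dependent sublists are the supports of its nonzero elements. Regard the $q$ coordinates as linear functionals on this space. Those that vanish on a given nonzero relation span a space of dimension at most $\nu-1$. A basis chosen among them determines the support of the relation, since a coordinate vanishes on the relation exactly when it lies in the span of that basis.

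There are thus at most $\sum_{i<\nu}\binom qi\le q^\nu$ fully dependent sublists. Their expected number is at most $e$, and each of the $\binom qk$ sublists of length $k$ is equally likely to be one. $\blacksquare$

*Proof of Theorem 3:* Let $n$ be large, and put

$$\lambda=\ln n,\qquad q=\binom n2-\lceil8n\lambda\rceil,\qquad\epsilon=\frac{10^4\lambda^3}{n},\qquad m=\lfloor(1-\epsilon)q\rfloor-1 .$$

Let $X_0,X_1,\dots,X_m$ be the vectors of independent uniform elements of $\Pi$. Let $p_k$ be the probability that $k$ such vectors are fully dependent. Let $Z$ be the number of $\pi\in\Pi$ for which $X(\pi)$ lies in the span of $X_1,\dots,X_m$.

If $X_0$ lies in this span, it belongs to a fully dependent sublist of length at least 2. Hence

$$\mathbb EZ\le\sum_{k=2}^{m+1}a_k,\qquad a_k=|\Pi|\binom m{k-1}p_k .$$

We bound $a_k$ in three ranges, using $m\le n^2/2$ and $|\Pi|\le e^{n\lambda}$.

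*Case 1: $k\le100\lambda^2$.* A subspace of dimension at most $k-1$ projects injectively onto some $k-1$ coordinates, so it contains at most $2^{k-1}$ binary vectors. The last vector of a fully dependent list lies in the span of the others. Thus $p_k\le2^{k-1}/|\Pi|$, and

$$a_k\le(2m)^{k-1}\le e^{200\lambda^3}.$$

*Case 2: $100\lambda^2<k\le(n/(100\lambda))^2$.* Put $b=\lceil4\sqrt k\rceil$, so that $b\le5\sqrt k$ and $\binom b2\ge6k$. Apply Lemma 3 to all permutations of $b$ elements, with $3k$ in place of $q$. Condition (5) holds because $9k^2e^{-3\sqrt k/5}\le1$ for large $k$. The probability of full dependence is then at most $e/\binom{3k}k\le e\,3^{-k}\le e^{-k}$.

Choose $\lfloor n/b\rfloor\ge n/(6\sqrt k)$ disjoint blocks of $b$ elements in $\{1,\dots,n\}$. A fully dependent list remains fully dependent when restricted to any block. For unrestricted uniform permutations, the orders induced on the blocks are independent and uniform. Conditioning $k$ permutations to lie in $\Pi$ multiplies a probability by at most $(2n^3)^k$. Therefore

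$$p_k\le(2n^3)^ke^{-n\sqrt k/6},\qquad a_k\le\exp\bigl(n\lambda+5k\lambda-n\sqrt k/6\bigr).$$

In this range $n\lambda\le n\sqrt k/10$ and $5k\lambda\le n\sqrt k/20$, so $a_k\le1$.

*Case 3: $k>(n/(100\lambda))^2$.* Apply Lemma 3 to $\Pi$ itself. Condition (5) holds because $q^2n^{-8}\le1/(2n^3)$. Since $\epsilon k\ge n\lambda$,

$$a_k\le e\,|\Pi|\,\frac{\binom{m+1}k}{\binom qk}\le e\,|\Pi|\,(1-\epsilon)^k\le e .$$

Together the cases give $\mathbb EZ\le me^{200\lambda^3}$. Put $Z_0=2me^{200\lambda^3}$. By Markov's inequality, at least half of the $|\Pi|^m$ sequences $(X_1,\dots,X_m)$ have $Z\le Z_0$. A subspace that contains at most $Z_0$ of our vectors is spanned by at most $Z_0^m$ sequences. So the vectors span at least $\frac12(|\Pi|/Z_0)^m$ different subspaces.

The threshold functions on $\Pi$ correspond to the regions cut out by the hyperplanes orthogonal to the $X(\pi)$, so there are at least this many of them. Finally,

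$$m=\binom n2-O(n\log^3n),\qquad\log(|\Pi|/Z_0)=\log n!-O(\log^3n),$$

and multiplying these gives the theorem. $\blacksquare$
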